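\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Measuring the purity of bosonic states of bounded energy:
mode thresholds for entanglement estimation with separable measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Separable measurements estimate the entanglement of a two-qubit pure state
asymptotically as well as joint ones. We determine how far this extends to
pure states of $a+b$ bosonic modes with a known bound on the mean photon
number of each party. The figure of merit is the mean square error of the
reduced purity $\tr\rho^2$. Joint measurements on $N\to\infty$ copies attain
the quantum Cram\'er-Rao bound for any number of modes. We prove that
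separable measurements attain it, on average over every fixed prior, if and
only if $a\le2$ when only the $a$-mode party is measured, and if and only if
$(a-2)(b-1)\le6$ when both are measured and $a\le b$. Beyond these thresholds
the optimal worst-case separable error is of order $N^{-\gamma}$, with an
exponent $\gamma<1$ that we find exactly. The lower bounds hold for all
measurements with positive partial transposes across the copies. The matching
protocols are local and use one step of feed-forward.
\end{abstract}
\maketitle

Storing many copies of a quantum state in order to measure them together is
costly, so it is useful to know when nothing is gained by it. Bagan,
Ballester, Mu\~noz-Tapia and Romero-Isart~\cite{bagan} showed that,
asymptotically, nothing is gained in estimating the purity of a qubit, and
hence the entanglement of a two-qubit pure state. For light, however, a
two-level description is an idealization. What one can usually guarantee is a
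number of modes and a bound on the mean energy. Here we ask whether these
weaker guarantees suffice, and we find that the answer depends on the number
of modes.

Let party $A$ hold $a$ modes and party $B$ hold $b$ modes, with total photon
numbers $n_A$ and $n_B$. For a known $E\ge1$, let ${\cal S}_E$ be the set of
pure states $\ket\Psi$ with $\langle n_A\rangle\le E$ and
$\langle n_B\rangle\le E$. From $N$ copies of an unknown
$\Psi\in{\cal S}_E$ we wish to estimate
\begin{equation}
P=\tr\rho^2,\qquad \rho=\tr_B\ket\Psi\bra\Psi ,
\end{equation}
or equivalently the linear entropy of entanglement $1-P$. For a qubit with
Bloch vector of length $r$, $P=(1+r^2)/2$.

A protocol is \emph{joint} if its measurement is unrestricted. It is
\emph{separable} if each measurement operator is a sum (or integral) of tensor
products of positive operators, one for each copy. This includes every
adaptive scheme without quantum memory. We consider two settings. In the
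\emph{one-party} setting, which is that of Ref.~\cite{bagan}, only $A$ is
measured and $b\ge1$ is arbitrary. In the \emph{two-party} setting the whole
of each copy may be measured, and we label the parties so that $a\le b$.

In any fixed finite dimension, a two-step method~\cite{gm} estimates a single
smooth function of the state optimally with separable
measurements~\cite{syh}. The Cram\'er-Rao bound for $P$ is also known in
infinite dimension~\cite{tad}. On the other hand, separable estimation of the
purity of a $d$-level system needs at least of order $\sqrt d$
copies~\cite{cchl}. The dependence on the accuracy $\varepsilon$ is studied in
Refs.~\cite{all,ghyz,lw}, and a lower bound of order $\sqrt{d/\varepsilon}$ is
known for measurements with positive partial transposes~\cite{ab}. Access to a
\emph{small} purifying system removes the difficulty, since one can measure
that system instead~\cite{lgdc}. These results concern the worst state in a
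given dimension. In our problem both parties have infinite dimension and their
high levels are weakly populated, and the error turns out to be governed by
coherences between high and low levels. Transitions from the rate $1/N$ to
slower rates are familiar for quadratic functionals in classical
statistics~\cite{br}. They also occur for photon-number moments of pure
states~\cite{bgn}, where the optimal rate is reached by measuring each copy
separately. The transitions found here affect separable protocols only.

We first compute the joint benchmark and state the result. We then prove the
lower bounds and construct protocols that match them. Finally, we return to
the fidelity and priors of Ref.~\cite{bagan}.

The error of an estimate $\hat P$ is $\MSE=\Ex(\hat P-P)^2$, a function of
$\Psi$. We write ${\cal E}^{\rm joint}_N$ and ${\cal E}^{\rm sep}_N$ for the
infimum of $\sup_{{\cal S}_E}\MSE$ over each class of protocols, and we define
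\begin{equation}
V(\rho)=4\left[\tr\rho^3-(\tr\rho^2)^2\right].
\end{equation}
This is four times the variance of the observable $\rho$ in the state $\rho$,
so $V\le1$.

Let $F_{ij}$ swap the $A$ systems of copies $i$ and $j$, and measure the
average of $F_{ij}$ over all pairs~\cite{bow}. For qubits this is the
total-spin measurement of Ref.~\cite{bagan}. We have
$\langle F_{ij}\rangle=P$, $F_{ij}^2=\openone$ and
$\langle F_{ij}F_{jk}\rangle=\tr\rho^3$ for distinct $i,j,k$, while disjoint
pairs are uncorrelated. Hence, uniformly in the state,
\begin{equation}
\MSE=\frac{(N-2)V+2(1-P^2)}{N(N-1)}=\frac VN+O(N^{-2}).
\label{joint}
\end{equation}

The leading term is the quantum Cram\'er-Rao bound. To see this, take $\Psi$
with $V>0$ and both energies below $E$. The family
$\Psi_\theta\propto(e^{\theta\rho/2}\otimes\openone)\Psi$ only reweights the
Schmidt coefficients, and it stays in ${\cal S}_E$ for small $\theta$. At
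$\theta=0$ its quantum Fisher information is $H=V/4$, and $P'=V/2$. For a
smooth, compactly supported prior on $\theta$ with finite Fisher information
$I_0$, the van Trees inequality~\cite{gl} gives
$\overline{\MSE}\ge(\overline{P'})^2/(N\overline H+I_0)$, where bars denote
prior averages. Letting $N\to\infty$ and then shrinking the support, we get
$\liminf N{\cal E}_N^{\rm joint}\ge V$. States with both energies below $E$
are dense in ${\cal S}_E$, so
\begin{equation}
\lim_{N\to\infty}N{\cal E}_N^{\rm joint}=\sup_{{\cal S}_E}V\le1 .
\label{jointminimax}
\end{equation}
We say that a sequence of protocols \emph{attains the bound} for a prior $\mu$
on ${\cal S}_E$ if
\begin{equation}
\limsup_{N\to\infty}N\int\MSE\,d\mu\le\int V\,d\mu .
\end{equation}
The protocols may depend on $\mu$, but $\mu$ does not depend on $N$. By
Eq.~(\ref{joint}), joint protocols attain the bound for every prior.

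To describe separable protocols, put $\nu=(a+1)/(b+1)$ and
\begin{equation}
\begin{array}{lll}
\text{one party:}&\gamma=\dfrac4{a+2},&\Delta_N=E^2(EN)^{-\gamma};\\[2ex]
\text{two parties:}&\gamma=\dfrac{4+2\nu}{a+2},&\Delta_N=E^3(EN)^{-\gamma}.
\end{array}
\label{gamma}
\end{equation}
Throughout, $c$ and $C$ are positive constants that depend only on $a$ and $b$
and may change from line to line. How large $N$ must be may also depend
on~$E$.

\medskip\noindent\textbf{Theorem.} \emph{In each of the two settings:}

(i) \emph{If $\gamma>1$, there are separable protocols with
$N\,\MSE\le V+o(1)$ uniformly on ${\cal S}_E$.}

(ii) \emph{If $\gamma=1$, separable protocols attain the bound for every prior
on ${\cal S}_E$.}

(iii) \emph{If $\gamma\le1$, then
$c\Delta_N\le{\cal E}_N^{\rm sep}\le C\Delta_N$ for large $N$.}

(iv) \emph{If $\gamma<1$, there is a fixed prior $\mu$ on ${\cal S}_E$ such
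that every separable protocol has $\int\MSE\,d\mu\ge c\Delta_N/\ln^2N$ for
large $N$.}
\medskip

Separable protocols thus attain the bound for every prior exactly when
$\gamma\ge1$. With one party this means $a\le2$. With two parties it means
$2(a+1)\ge(a-2)(b+1)$, that is,
\begin{equation}
(a-2)(b-1)\le6 .
\label{threshold}
\end{equation}
The solutions are $a\le2$ with any $b$, $a=3$ with $b\le7$, and $a=b=4$. In
the critical cases $\gamma=1$, a quantum memory still helps in the worst case
if $E$ is large. By (iii), $N{\cal E}_N^{\rm sep}$ is of order $E$ for one
party with two modes, and of order $E^2$ for $(a,b)=(3,7)$ and $(4,4)$, in
contrast with Eq.~(\ref{jointminimax}).

We begin with the lower bounds. The states we use lie in the span of finitely
many Fock states, to which all measurements can be compressed. A separable
measurement followed by a binary decision defines a test operator $M$, and
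both $M$ and $\openone-M$ are sums of positive product operators. Therefore
\begin{equation}
0\le M^\Gamma\le\openone
\label{ppt}
\end{equation}
for the partial transposition $\Gamma$ of any subset of the copies. We use no
other property of the measurement. This relaxation follows
Refs.~\cite{harrow,ab}, and interpolation between hard ensembles has been used
for adaptive protocols in Ref.~\cite{liu}.

The key fact is that such a test can hardly tell whether an unknown vector
enters two groups of copies with the same sign or with opposite signs. For
each copy $i$, let $\phi_i$ be a unit vector, let $W_i$ be an isometry from
${\mathbb C}^d$ into the orthogonal complement of $\phi_i$, and let
$p_i\ge0$. Let $\omega_i(z)$ be the projector onto the line spanned by
$\phi_i+\sqrt{p_i}\,W_iz$. For a set $S$ of copies define
\begin{equation}
\Omega_S=\Ex_z\Big[\bigotimes_{i\in S}\omega_i(-z)\otimes
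\bigotimes_{j\notin S}\omega_j(z)\Big],
\end{equation}
with $z$ uniform on the unit sphere. We claim that every $M$ obeying
Eq.~(\ref{ppt}) satisfies
\begin{equation}
|\tr M(\Omega_S-\Omega_\emptyset)|\le\pi\sqrt{\frac{p_S\,p_{\bar S}}d},
\label{sign}
\end{equation}
where $p_S=\sum_{i\in S}p_i$ and $p_{\bar S}=\sum_{j\notin S}p_j$.

To prove it, we rotate the sign continuously. Let
$f=\bigotimes_{i\in S}\omega_i(e^{{\rm i}\theta}z)$ and
$g=\bigotimes_{j\notin S}\omega_j(z)$. With
$\partial_k=\partial/\partial z_k$,
\[
\partial_\theta f={\rm i}\sum_k(z_k\partial_k-\bar z_k\bar\partial_k)f .
\]
For any smooth $h$, the divergence theorem gives
$\Ex_z[z_kh]=d^{-1}\Ex_{\rm ball}[\bar\partial_kh]$ and the conjugate
identity, where the second average is uniform on the unit ball. When we apply
these to $\partial_\theta f\otimes g$, the second derivatives of $f$ cancel
and
\begin{equation}
\partial_\theta\Ex_z[f\otimes g]=\frac{\rm i}d\,\Ex_{\rm ball}[Y-Y^\dagger],
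\quad Y=\sum_k\partial_kf\otimes\bar\partial_kg .
\label{bracket}
\end{equation}
Absorb $e^{{\rm i}\theta}$ into $W_i$ for $i\in S$, and write
$\omega_i=\ket{\psi_i}\bra{\psi_i}$ with
$\psi_i=(\phi_i+\sqrt{p_i}W_iz)/\sqrt{1+p_i|z|^2}$. Differentiation gives
\[
\partial_k\omega_i=\ket{\xi_{ik}}\bra{\psi_i},\qquad
\ket{\xi_{ik}}=\frac{\sqrt{p_i}\,(\openone-\omega_i)W_i\ket k}
{\sqrt{1+p_i|z|^2}},
\]
and $\bar\partial_k\omega_i$ is the adjoint. Each $\xi_{ik}$ is orthogonal to
$\psi_i$, and the Gram matrix $(G_i)_{kl}=\langle\xi_{ik}|\xi_{il}\rangle$
obeys $0\le G_i\le p_i\openone$.

Now transpose the copies outside $S$. This turns $\ket{\psi_j}\bra{\xi_{jk}}$
into $\ket{\bar\xi_{jk}}\bra{\bar\psi_j}$, so that $Y^\Gamma$ has rank at most
one:
\[
Y^\Gamma=\sum_{i\in S,\,j\notin S}\ket{\Xi_{ij}}\bra{\Xi}.
\]
Here $\Xi=\bigotimes_{i\in S}\psi_i\otimes\bigotimes_{j\notin S}\bar\psi_j$,
and $\Xi_{ij}$ is obtained from $\Xi$ by replacing $\psi_i\otimes\bar\psi_j$
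with $\sum_k\xi_{ik}\otimes\bar\xi_{jk}$. Since $\xi_{ik}\perp\psi_i$, the
vectors $\Xi_{ij}$ are mutually orthogonal. Their squared norms are
$\tr G_iG_j\le dp_ip_j$. Hence $\|Y^\Gamma\|_1\le\sqrt{dp_Sp_{\bar S}}$, and
the same holds for $Y^\dagger$. The derivative~(\ref{bracket}) is traceless
and $\|M^\Gamma-\openone/2\|\le1/2$, so its trace against $M$ has modulus at
most $\sqrt{p_Sp_{\bar S}/d}$. Integration over $0\le\theta\le\pi$ proves
Eq.~(\ref{sign}).

A first consequence follows by taking the same $\phi$, $W$ and $p$ for all
copies and averaging over all subsets $S$. Write $[\phi]=\ket\phi\bra\phi$.
Since $\sqrt{p_Sp_{\bar S}}\le Np/2$, the replacement
\begin{equation}
\omega(z)\ \longrightarrow\ \frac{\omega(z)+\omega(-z)}2
=\frac{[\phi]+p\,[Wz]}{1+p}
\label{dephase}
\end{equation}
on every copy changes the $z$-averaged acceptance probability by at most
$\pi Np/(2\sqrt d)$.

We now build pairs of ensembles that are hard to distinguish. For a constant
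$K$, set
\begin{equation}
x=(KEN)^{2/(a+2)},\quad y=x^\nu,\quad p=\frac E{2x},\quad q=\frac E{2y}.
\label{scales}
\end{equation}
Let $u$ be a uniformly random unit vector in the subspace $2\le n_A\le x$. In
the two-party setting, let $v$ be an independent one in the subspace
$2\le n_B\le y$. The vectors are drawn once and are common to all copies. For
large $N$ we have $p,q\le1/15$, and the two subspaces have dimensions
$d\ge cx^a$ and $d'\ge cy^b$. Because $xy^{b+1}=x^{a+2}$, both $Np/\sqrt d$
and $N\sqrt{pq/d'}$ are at most $C/K$. We fix $K$, depending only on $a$ and
$b$, so that
\begin{equation}
\frac{\pi Np}{\sqrt d}\le\frac14,\qquad
\pi N\sqrt{\frac{pq}{d'}}\le\frac14 .
\label{small}
\end{equation}

For one party, start from the two-qubit state
\[
\ket{\Phi_r}=\sqrt{\tfrac{1+r}2}\,\ket0\ket0+\sqrt{\tfrac{1-r}2}\,\ket1\ket1,
\qquad p\le r\le1,
\]
where $\ket0$ is the vacuum and $\ket1$ a fixed one-photon state. Consider
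\begin{equation}
\begin{split}
\ket{\Psi_+}&\propto\ket{\Phi_r}+\sqrt p\,\ket u\ket0,\\
\ket{\Psi_-}&\propto\ket{\Phi_r}+\sqrt p\,\ket u\ket1 .
\end{split}
\label{hard1}
\end{equation}
These states belong to ${\cal S}_E$, since $\langle n_A\rangle\le1/2+px$ and
$\langle n_B\rangle\le1$. Their $B$ marginals are qubit states with Bloch
lengths
\begin{equation}
r_\pm=\frac{r\pm p}{1+p}.
\label{rpm}
\end{equation}
For $r=1/2$ this gives $P_+-P_-=p/(1+p)^2\ge p/4$. After the
replacement~(\ref{dephase}), with $z=u$, the two $A$ marginals coincide. By
Eq.~(\ref{small}), the acceptance probabilities of the two ensembles therefore
differ by at most $1/4$ for any test on $A$ that obeys Eq.~(\ref{ppt}).

A measurement of $B$ reveals the difference between the
states~(\ref{hard1}), so for two parties we must hide it on both sides. Let
$\ket{\beta_q(v)}=(\ket0+\sqrt q\ket v)/\sqrt{1+q}$ and
\begin{equation}
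\ket{\Psi_\pm}=\frac{\ket0\ket{\beta_q(v)}+\sqrt p\,\ket u\ket{\beta_1(\pm v)}}
{\sqrt{1+p}} .
\label{hard2}
\end{equation}
Here $\langle n_A\rangle\le px\le E$, and
$\langle n_B\rangle\le(p+q)y\le E$ because $y\le x$. The two $B$ vectors have
overlap $o_\pm=(1\pm\sqrt q)/\sqrt{2(1+q)}$, and
$P_\pm=(1+p^2+2p\,o_\pm^2)/(1+p)^2$. Thus
\begin{equation}
P_+-P_-=\frac{4p\sqrt q}{(1+p)^2(1+q)}\ge\frac{p\sqrt q}2 .
\end{equation}

We apply Eq.~(\ref{sign}) twice. First, at fixed $v$, the
replacement~(\ref{dephase}) with $z=u$ turns each copy into
\begin{equation}
\frac{[0]\otimes[\beta_q(v)]+p\,[u]\otimes[\beta_1(\pm v)]}{1+p}.
\label{mixture}
\end{equation}
For the two signs together, this costs at most $\pi Np/\sqrt d$. Second, we
expand the $N$th tensor power of~(\ref{mixture}) as a mixture over the set $S$
of copies in the second branch. The distribution of $S$ is independent of $u$,
$v$ and the sign, and $\Ex|S|\le Np$. At fixed $u$ and $S$, the two hypotheses
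are exactly $\Omega_\emptyset$ and $\Omega_S$, with $z=v$, $p_i=1$ on $S$ and
$p_j=q$ elsewhere. Their acceptance probabilities differ by at most
$\pi\sqrt{|S|Nq/d'}$, whose mean is at most $\pi N\sqrt{pq/d'}$. By
Eq.~(\ref{small}), the total difference is at most $1/2$.

In either setting, choose the sign with a fair coin, and guess it by comparing
$\hat P$ with $(P_+ +P_-)/2$. The guess is wrong with probability at least
$1/4$, and then $|\hat P-P|\ge(P_+-P_-)/2$. For the resulting prior $\mu_N$,
Eq.~(\ref{scales}) gives
\begin{equation}
\int\MSE\,d\mu_N\ge\frac{(P_+-P_-)^2}{16}\ge c\Delta_N .
\label{lecam}
\end{equation}
This is the lower bound in (iii). For (iv), mix the priors $\mu_{2^k}$, over
all sufficiently large $k$, with weights at least $k^{-2}$. Given $N$, take
$k$ with $N\le2^k<2N$. A protocol on $N$ copies is also a protocol on $2^k$
copies, so its average error is at least
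$ck^{-2}\Delta_{2^k}\ge c\Delta_N/\ln^2N$.

We turn to the protocols. Let $\Pi_x$ project onto $n_A\le x$. For $x\ge1$ its
rank is at most $(2x)^a$. The probabilities $\tau_A(x)$ of $n_A>x$ and
$\tau_B(y)$ of $n_B>y$ are at most $E/x$ and $E/y$. We shall split
\begin{equation}
P=\tr\rho_0^2+D+R,\qquad\rho_0=\Pi_{x_0}\rho\,\Pi_{x_0},
\label{split}
\end{equation}
where $x_0$ is large but independent of $N$. A fraction $\epsilon\le1/2$ of
the copies is used to estimate $D$ without bias, the others are used for
$\tr\rho_0^2$, and $R$ is neglected.

The first term is finite dimensional, and the two-step method of
Refs.~\cite{gm,bagan} applies. Out of $n$ copies, share
$n'=\lceil n^{2/3}\rceil$ among the elements of an orthonormal basis of
observables supported on the range of $\Pi_{x_0}$. The sample means give a
bounded Hermitian estimate $\hat\rho_0$ with
$\Ex\|\hat\rho_0-\rho_0\|_2^4=O(n^{-4/3})$. Measure the observable
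$\hat\rho_0$ on the other copies, and report twice the sample mean minus
$\tr\hat\rho_0^2$. Given $\hat\rho_0$, the bias is
$-\|\hat\rho_0-\rho_0\|_2^2$ and the variance is
$4[\tr\rho_0\hat\rho_0^2-(\tr\rho_0\hat\rho_0)^2]/(n-n')$. The mean square
error is therefore
\begin{equation}
\frac{V(\rho_0)+o(1)}n ,
\label{core}
\end{equation}
uniformly in the state for fixed $x_0$. Moreover,
$\|\rho-\rho_0\|_1\le2\sqrt{E/x_0}$, so $V(\rho_0)\to V(\rho)$ uniformly on
${\cal S}_E$ as $x_0\to\infty$.

For $D$ we count coincidences in random bases, as in Refs.~\cite{rm,all}. We
need a version of their estimate for subnormalized states. Let
$\sigma,\sigma'\ge0$ act on ${\mathbb C}^d$, with known bounds
$\tr\sigma\le s$ and $\tr\sigma'\le s'$, where $s'\le s\le1$. Suppose that,
for any orthonormal basis, one copy can be measured so as to give the result
$k$ with probability $\sigma_{kk}$ and a void result otherwise, and likewise
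for $\sigma'$. We claim that $n$ trials of each kind give an unbiased estimate
of $\tr\sigma\sigma'$ with variance at most
\begin{equation}
C\,ss'\Big(\frac sn+\frac d{n^2}\Big).
\label{overlap}
\end{equation}

Draw a Haar-random basis $U$ and make $m\le d/s$ trials of each kind. Give a
pair of results $(k,l)$, one of each kind, the score $h=(d+1)\delta_{kl}-1$,
or $h=0$ if either is void. Let $Z$ be the mean score of the $m^2$ pairs.
Recall that the Haar average of $\prod_{i=1}^j(X_i)_{kk}$ is the sum of the
traces of $X_1\otimes\dots\otimes X_j$ against all $j!$ permutations, divided
by $d(d+1)\cdots(d+j-1)$. For positive $X_i$, each such trace has modulus at
most $\prod_i\tr X_i$. The case $j=2$ shows that
\[
g(U)=\Ex[Z|U]=(d+1)\sum_k\sigma_{kk}\sigma'_{kk}-\tr\sigma\tr\sigma'
\]
has mean $\tr\sigma\sigma'$, and that $\Ex h^2\le3dss'$. Given $U$, disjoint
pairs are independent. For two pairs that share their $\sigma$ trial, the case
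$j=3$ bounds the mean covariance by
\[
\Ex\sum_k\sigma_{kk}\left[(d+1)\sigma'_{kk}-\tr\sigma'\right]^2\le7ss'^2 ,
\]
and a shared $\sigma'$ trial gives at most $7s^2s'$. Hence
\[
\Ex\Var(Z|U)\le\frac{3dss'}{m^2}+\frac{14s^2s'}m .
\]

The fluctuation of $g$ is controlled by the Poincar\'e inequality on the
unitary group with the Hilbert-Schmidt metric,
$\Var g\le d^{-1}\Ex\|\nabla g\|_2^2$. (The eigenvalues of the Laplacian are
$\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)$ for integers
$\lambda_1\ge\dots\ge\lambda_d$, and the nonzero ones are at least $d$.) Up to
sign, $\nabla g=(d+1)([\sigma'_{\rm diag},\sigma]+[\sigma_{\rm diag},\sigma'])$,
where diagonal parts are taken in the basis $U$. Again by the case $j=3$,
\[
\Ex\|[\sigma'_{\rm diag},\sigma]\|_2^2
\le4\,\Ex\sum_k(\sigma'_{kk})^2(\sigma^2)_{kk}\le\frac{24s^2s'^2}{(d+1)^2},
\]
and likewise for the other commutator. Thus $\Var g\le96s^2s'^2/d$. Since
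$m\le d/s$ and $s'\le s$, the three contributions add up to
$\Var Z\le113\,dss'/m^2$. Taking $m=\min(n,\lfloor d/s\rfloor)$ and averaging
$\lfloor n/m\rfloor$ independent runs proves Eq.~(\ref{overlap}).

In the one-party setting, choose a cutoff $x>x_0$ and let
$R=P-\tr(\Pi_x\rho\Pi_x)^2$. Positivity of $\rho$ gives
$|\rho_{kl}|^2\le\rho_{kk}\rho_{ll}$, so $0\le R\le2\tau_A(x)$. With
$\Pi'=\Pi_x-\Pi_{x_0}$, Eq.~(\ref{split}) holds for
$D=2\|\Pi_{x_0}\rho\Pi'\|_2^2+\tr(\Pi'\rho\Pi')^2$. To keep the noise of the
low levels out of this term, we attenuate them. Let $\eta=E/x_0\le1/2$,
$K_\pm=\Pi'\pm\sqrt\eta\,\Pi_{x_0}$ and $\sigma_\pm=K_\pm\rho K_\pm$. The
$K_\pm$ are contractions, so they can be applied as filters to a single copy.
Furthermore, $\tr\sigma_\pm\le2\eta$ and
\[
D=\frac{\tr\sigma_+^2-\tr\sigma_+\sigma_-}{2\eta}+\tr(\Pi'\rho\Pi')^2 .
\]
We use Eq.~(\ref{overlap}) for each of the three traces, with $s=s'=2\eta$.
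The resulting unbiased estimate $\hat D$ and the remainder satisfy
\begin{equation}
\Var\hat D\le C\Big[\frac E{x_0\epsilon N}+\frac{x^a}{(\epsilon N)^2}\Big],
\quad R^2\le4\tau_A(x)^2 .
\label{one}
\end{equation}
This protocol makes no use of $B$, so it works for every mixed state of $a$
modes with mean photon number at most $E$.

With two parties we may assume $a\ge2$, because for $a=1$ the one-party
protocol will already give (i). We exploit the fact that the two marginals of
a pure state have the same purity, even after both parties have been filtered.
Regard $\Psi$ as a matrix, with rows labeled by $A$ and columns by $B$. Cut
the rows at $n_A=x$ and the columns at $n_B=y$, which gives blocks
$\Psi_{ij}$, $i,j\in\{0,1\}$, where $0$ denotes the low levels. Define
\begin{align*}
P(x,y)&=\tr(\Psi_{00}\Psi_{00}^\dagger)^2=\tr(\Psi_{00}^\dagger\Psi_{00})^2,\\
T_A(x,y)&=P(x,\infty)-P(x,y),\\
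T_B(x,y)&=P(\infty,y)-P(x,y),\\
Q(x,y)&=P(x,\infty)+T_B(x,y)\\
&=P(\infty,y)+T_A(x,y).
\end{align*}

The quantity $Q$ approximates $P$ with a better error bound than truncation of
either party alone. Indeed,
\[
P=\sum_{i,i',j,j'}\tr\big(\Psi_{ij}\Psi_{i'j}^\dagger
\Psi_{i'j'}\Psi_{ij'}^\dagger\big),
\]
and $P-Q$ consists of the nine terms with $1\in\{i,i'\}$ and $1\in\{j,j'\}$.
Each of them contains two blocks from the high rows and a further block from
the high columns. Bounding the trace by the product of the four
Hilbert-Schmidt norms, we find
\begin{equation}
|P-Q(x,y)|\le9\,\tau_A(x)\sqrt{\tau_B(y)} .
\label{corner}
\end{equation}

Both $T_A$ and $T_B$ can be measured locally. We have
$T_A=2\tr\sigma\sigma'+\tr\sigma'^2$, with $\sigma=\Psi_{00}\Psi_{00}^\dagger$
and $\sigma'=\Psi_{01}\Psi_{01}^\dagger$. These are the low-level states left
with $A$ when $B$ finds $n_B\le y$ and $n_B>y$, respectively.
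Equation~(\ref{overlap}) applies with $s=1$ and $s'=E/y$, and for $T_B$ the
roles are exchanged. For $x,y\ge E$, the variances obtained from $n$ copies
are at most
\begin{equation}
\frac{CE}y\Big(\frac1n+\frac{x^a}{n^2}\Big)\quad\text{and}\quad
\frac{CE}x\Big(\frac1n+\frac{y^b}{n^2}\Big).
\label{TAB}
\end{equation}

The two $1/n^2$ terms are equal on the curve $y=x^\nu$, so we raise the
cutoffs alternately along it. Related dyadic truncations are used for
classical cubic functionals~\cite{kp}. Let $x_l=2^lx_0$ and $y_l=x_l^\nu$ for
$0\le l\le L$, with $y_0\ge E$, and put $x=x_L$. Define $D_0=T_B(x_0,y_0)$
and, for $l\ge1$,
\begin{align*}
D_l={}&T_A(x_l,y_{l-1})-T_A(x_{l-1},y_{l-1})\\
&+T_B(x_l,y_l)-T_B(x_l,y_{l-1}).
\end{align*}
The two expressions for $Q$ show that $D_l=Q(x_l,y_l)-Q(x_{l-1},y_{l-1})$.
Also $Q(x_0,y_0)=\tr\rho_0^2+D_0$. Hence Eq.~(\ref{split}) holds with
$D=\sum_lD_l$ and $R=P-Q(x_L,y_L)$.

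By Eq.~(\ref{TAB}) and $\nu\le1$, a batch of $n_l$ copies estimates $D_l$ with
variance at most $CE(x_l^{-\nu}/n_l+x_l^{a-\nu}/n_l^2)$. Share the
$\epsilon N$ copies among independent batches so that
\[
n_l\ge c\,\epsilon N\left[(l+1)^{-2}+(L-l+1)^{-2}\right].
\]
We shall have $L=O(\ln N)$, so rounding is harmless for large $N$. The series
$\sum_l(l+1)^22^{-\nu l}$ and $\sum_l(l+1)^42^{-(a-\nu)l}$ converge, since
$0<\nu<a$. Together with Eq.~(\ref{corner}), this gives
\begin{equation}
\begin{split}
\Var\hat D&\le CE\Big[\frac1{x_0^\nu\,\epsilon N}
+\frac{x^{a-\nu}}{(\epsilon N)^2}\Big],\\
R^2&\le81\,\tau_A(x)^2\,Ex^{-\nu}.
\end{split}
\label{two}
\end{equation}

We can now finish both settings together. Let $\hat P$ be the sum of $\hat D$
and the estimate of $\tr\rho_0^2$. From Eq.~(\ref{core}) and the inequality
$(X+X')^2\le(1+\epsilon)X^2+(2/\epsilon)X'^2$,
\[
\MSE\le\frac{1+\epsilon}{1-\epsilon}\,\frac{V(\rho_0)+o(1)}N
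+\frac2\epsilon\big(\Var\hat D+R^2\big).
\]
Choose $x_0$, depending on $\epsilon$ and $E$, so large that
$V(\rho_0)\le V+\epsilon$ and that the first term in the bound on
$\Var\hat D$ is at most $\epsilon^2/N$. For a fixed $\delta>0$, take
$x=2^Lx_0$ within a factor of two of $(\delta EN)^{2/(a+2)}$. Then
Eqs.~(\ref{one}) and~(\ref{two}) both lead to
\begin{equation}
\begin{split}
N\,\MSE\le{}&V+C\epsilon+o(1)\\
&+C\epsilon^{-3}\left[\delta^{2-\gamma}+\delta^{-\gamma}t(x)^2\right]N\Delta_N ,
\end{split}
\label{master}
\end{equation}
where $t(x)=x\tau_A(x)/E\le1$. The $o(1)$ is uniform on ${\cal S}_E$ for fixed
$\epsilon$ and $\delta$.

If $\gamma>1$, then $N\Delta_N\to0$. Taking $\delta=1$ and letting
$\epsilon\to0$ slowly enough with $N$ proves (i). If $\gamma\le1$, then
$N\Delta_N\ge1$, and the choice $\epsilon=1/2$, $\delta=1$ proves the upper
bound in (iii). Finally, if $\gamma=1$, then $N\Delta_N\le E^2$. For each
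state, $x\tau_A(x)$ is at most the contribution of the levels $n_A>x$ to the
mean photon number, so $t(x)\to0$. By dominated convergence,
$\int t(x)^2d\mu\to0$ for any fixed prior. With $\delta=\epsilon^4$,
Eq.~(\ref{master}) gives
\[
\limsup_{N\to\infty}N\int\MSE\,d\mu\le\int V\,d\mu+C\epsilon E^2 .
\]
Letting $\epsilon\to0$ slowly enough proves (ii) and completes the proof of
the theorem.

The one-party lower bound can also be stated with the figure of merit and the
priors of Ref.~\cite{bagan}. For a state of Schmidt rank at most two, let $r$
be the difference of the two leading eigenvalues of $\rho$. The fidelity of an
estimate $\hat r$ is ${\bf r}\cdot\hat{\bf r}$, where
${\bf r}=(\sqrt{1-r^2},r)$, and $F$ denotes its average. Let $w(r)$ be the
Bures or the hard-sphere density. We claim that there is a fixed prior on such
states in ${\cal S}_E$, under which $r$ has density $w$, for which
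\begin{equation}
\begin{split}
1-F^{\rm joint}&\le\frac1{2N}+o(N^{-1}),\\
1-F^{\rm sep}&\ge\frac{c\,N^{-4/(a+2)}}{\ln^2N}
\end{split}
\label{fid}
\end{equation}
for large $N$, when only $A$ is measured. Thus the equivalence found in
Ref.~\cite{bagan} can fail by a power of $N$ once the qubit is encoded in an
unknown way in three modes.

For the first line, project $A^{\otimes N}$ onto the isotypic components of
the permutation group. The statistics depend only on the nonzero eigenvalues
of $\rho$~\cite{kw}. They are therefore those of the qubit total-spin
measurement, which has $1-F=1/(2N)+o(N^{-1})$~\cite{bagan}.

For the second line, note that
$1-{\bf r}\cdot\hat{\bf r}=|{\bf r}-\hat{\bf r}|^2/2\ge(r-\hat r)^2/2$. Take
the ensemble~(\ref{hard1}) for $2^k$ copies, with its parameter $r$ uniform on
$[1/3,2/3]$. By Eq.~(\ref{rpm}) and the argument leading to
Eq.~(\ref{lecam}), the average infidelity is at least $cp^2$ for each value of
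this parameter. The true Bloch length $r_\pm$ has a density bounded by $4$ and
supported in $[1/4,3/4]$, where $w$ is bounded below. We may therefore mix
these ensembles with weights $ck^{-2}$ without exceeding $w$, and fill the
rest of the prior with states $\Phi_r$. The bound follows as in (iv).

The positive statements (i) and (ii) concern the mean square error of $P$, and
they do not carry over to the worst-case fidelity. For $r=1$ the
states~(\ref{hard1}) have $|{\bf r}_+-{\bf r}_-|\ge\sqrt p$. The same testing
argument then bounds the one-party worst-case infidelity below by $cp$, which
is of order $N^{-2/3}$ even for a single mode.

To conclude, we have found exactly when a bound on the mean photon number lets
separable measurements estimate the linear entropy of entanglement of a pure
state at the quantum Cram\'er-Rao bound for every prior. Measuring one party
suffices up to two modes. The second party, which joint protocols do not need
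to attain the bound, extends this range to that of Eq.~(\ref{threshold}). For
equal numbers of modes it moves the threshold from two to four. Beyond the
threshold a quantum memory changes the rate of convergence: the optimal
worst-case separable error is of order $N^{-4/5}$ for one party with three
modes, and $N^{-6/7}$ for two parties with five modes each. Our protocols act
locally on each party and each copy, whereas the two-party lower bounds allow
arbitrary measurements within a copy. Entangling $A$ with $B$ in the
measurement therefore improves neither the thresholds nor the exponents.

We have not determined the sharp constants in (iii). The thresholds for the
von Neumann entropy of entanglement, which is more sensitive to small Schmidt
coefficients, also remain open.

\end{document}
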